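# Quasi-Optimal Quaternion HOSVD: A Sharp NP-Hardness Threshold at Four Times the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated higher-order singular value decomposition (HOSVD) of a real or complex tensor of order $N$ is quasi-optimal: its error is within $\sqrt N$ of the best possible. This work determines the cost of such a guarantee in the two-sided quaternion Tucker format, for every fixed $N\ge3$. If $N-2$ of the ranks are multiplied by four, then $N$ independent SVDs attain the constant $\sqrt N$. Our main theorem shows that this enlargement is optimal. Unless P = NP, no polynomial-time algorithm that enlarges the core by at most $4^{N-2}-\varepsilon$ is quasi-optimal, even with an exponentially large constant. This holds for outputs with orthonormal factors, and more generally with full-column-rank factors of at most exponential condition number. The smallest core of an exact decomposition with full-column-rank factors has the same approximation threshold $4^{N-2}$. In contrast, for equal ranks $r\ge2$ and inner dimensions at least $4r$, almost every tensor lying exactly in the orthonormal format can be recovered at its true ranks.

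## 1. Introduction

The Tucker format owes much of its usefulness to the HOSVD [4] and its sequential variant [16]. Truncating either one gives an error at most $\sqrt N$ times the smallest error achievable with the same ranks. This *quasi-optimality* holds although best approximation is NP-hard [10], and the constant is tight for these algorithms [5].

Quaternion tensors store a color pixel or a velocity vector in one entry, and several authors have sought a HOSVD for them. Miao et al. [13] gave a sequential decomposition based on left products. Ya and Yang [17] showed that the direct analogue of the HOSVD violates the classical error bound. They introduced a two-sided decomposition, TS-QHOSVD, which runs on two processors, and bounded its error by the singular values it discards. Those singular values belong to intermediate tensors, so the bound makes no comparison with the best approximation. Imhogiemhe et al. [12] and Flamant et al. [7] obtain commuting mode products by requiring all but two factors to be real. Fully quaternion factors have also been studied in the CP format [14].

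Recently, Hoyos and Kileel [11] proved quasi-optimality of the HOSVD over commutative $*$-algebras with the Eckart–Young property, and gave a further noncommutative counterexample. The counterexamples in [11, 17] concern a particular algorithm. They leave open whether a better one could restore quasi-optimality over the quaternions.

This work answers that question. The two-sided format has two *outer* modes, whose factors stand at the ends of each product, and $N-2$ *inner* modes. We prove the following for fixed $N\ge3$ and factors of full column rank.

- Multiplying each inner rank by four gives quasi-optimality with constant $\sqrt N$. This holds for TS-QHOSVD and for a method that runs on $N$ processors (Theorem 1).
- It is NP-hard to distinguish tensors that can be compressed almost fourfold in every inner mode from tensors that can hardly be compressed in any mode (Theorem 2). Hence, unless P = NP, the core enlargement $4^{N-2}$ is optimal among polynomial-time quasi-optimal methods whose factors have at most exponential condition number (Theorem 3). This is the main result.
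- Deciding whether an exact orthonormal decomposition with given ranks exists is NP-hard (Proposition 1). For equal ranks $r\ge2$ and inner dimensions at least $4r$, a corrected TS-QHOSVD finds one for almost every tensor that has one (Theorem 4).

The factor four can be seen in the first experiment of [17], where a sum of ten outer products is recovered only when the truncation rank reaches forty. The lower bound starts from the hardness of nearly satisfiable linear equations [1, 6, 9]. The new step is to hide a solution of those equations in the choice of basis for a factor matrix, in all inner modes at once.

Sect. 2 fixes notation. Sect. 3 proves the upper bound and Sect. 4 the lower bound. Sect. 5 treats exact recovery, and Sect. 6 concludes.

## 2. Preliminaries

**Notations.** Write $(\omega_0,\omega_1,\omega_2,\omega_3)=(1,\mathbf i,\mathbf j,\mathbf k)$, and let $e_i$ denote standard basis vectors. Subspaces of $\mathbb H^n$ are right subspaces unless called real. For a matrix $A$, $\operatorname{ran}A$ is its range, $\|A\|$ its spectral norm, $A^+$ its pseudoinverse, and $\sigma(A)=\min_{\|x\|=1}\|Ax\|$. We use the quaternion SVD and the Eckart–Young theorem [11, 18].

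As in [17], the left unfolding $T^L_{[k]}$ of a tensor $\mathcal T$ has the mode-$k$ fibers as columns, and $T^R_{[k]}$ is its transpose. The product $U\times_k^L\mathcal T$ has left unfolding $UT^L_{[k]}$.

The Kronecker product $(A\otimes B)_{(i,j),(a,b)}=A_{ia}B_{jb}$ is associative. We need the following further properties.

**Lemma 1.**

1. $(AC)\otimes(BE)=(A\otimes B)(C\otimes E)$ if $B$ or $C$ is real.
2. $\|A\otimes B\|\le\|A\|\|B\|$ and $\sigma(A\otimes B)\ge\sigma(A)\sigma(B)$. If $A$ and $B$ have orthonormal columns, so does $A\otimes B$.
3. For a unit vector $v$, $\operatorname{dist}(y,\operatorname{ran}A)\le\operatorname{dist}(y\otimes v,\operatorname{ran}(A\otimes B))$.
4. If each of $d$ orthonormal vectors is at distance less than $d^{-1/2}$ from a subspace, then that subspace has dimension at least $d$.

*Proof.* Item 1 holds because real numbers commute with quaternions. It gives $A\otimes B=(A\otimes I)(I\otimes B)$, which implies item 2 and $\operatorname{ran}(A\otimes B)\subseteq\operatorname{ran}(A\otimes I)$. Item 3 now follows from
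$$\operatorname{dist}(y\otimes v,\operatorname{ran}(A\otimes I))^2=\sum_j\operatorname{dist}(yv_j,\operatorname{ran}A)^2=\operatorname{dist}(y,\operatorname{ran}A)^2 .$$
For item 4, let $V$ have the vectors as columns and let $P$ project onto the subspace. Then $\|V-PV\|_F<1$, so $PV$ is injective. ∎

Throughout, $u=\frac12(1,\mathbf i,\mathbf j,\mathbf k)^T$.

**Lemma 2.** The vectors $\omega_0u,\dots,\omega_3u$ form an orthonormal basis of $\mathbb H^4$. For $Z\subseteq\mathbb H$, the span of $\{zu:z\in Z\}$ has dimension $\dim\operatorname{span}_{\mathbb R}Z$.

*Proof.* The identity $\sum_j\bar\omega_jz\omega_j=4\operatorname{Re}z$ gives $(\omega_\mu u)^H(\omega_\nu u)=\operatorname{Re}(\bar\omega_\mu\omega_\nu)$. The coordinates of $zu$ in this basis are the four real components of $z$. A real matrix has the same rank over $\mathbb R$ and $\mathbb H$. ∎

Fix $N\ge3$ and $1\le m\le N-1$. We identify $\mathcal T\in\mathbb H^{I_1\times\cdots\times I_N}$ with the matrix $\mathbf T$ having row index $(i_m,\dots,i_1)$ and column index $(i_{m+1},\dots,i_N)$. Put $D=I_1\cdots I_N$.

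**Definition 1 (Two-sided decomposition).** A *decomposition with ranks* $\mathbf r=(r_1,\dots,r_N)$ is a representation
$$\mathbf X=(U_m\otimes\cdots\otimes U_1)\,\mathbf S\,(U_{m+1}\otimes\cdots\otimes U_N)^H,\tag{2.1}$$
where each $U_k\in\mathbb H^{I_k\times r_k}$ has full column rank. Its *core size* is $|\mathbf r|=r_1\cdots r_N$, and its *condition number* is $\kappa=\prod_k\|U_k\|/\sigma(U_k)$. It is *orthonormal* if $U_k^HU_k=I$ for all $k$. Modes $m$ and $m+1$ are *outer*, and the others are *inner*.

The orthonormal case of (2.1) is exactly the format of [17]. We write $\operatorname{opt}_{\mathbf r}(\mathcal T)$ for the minimum of $\|\mathcal T-\mathcal X\|_F$ over orthonormal decompositions with ranks $\mathbf r$.

## 3. A Fully Parallel Truncation and Its Error Bound

### 3.1 Truncated TS-QHOSVD

Truncated TS-QHOSVD [17] starts from $\mathcal L=\mathcal T$. For $k=m,\dots,1$, it takes the leading left singular vectors $\hat U_k$ of $L^L_{[k]}$ and replaces $\mathcal L$ by $\hat U_k^H\times_k^L\mathcal L$. The other factors are obtained in the same way from $\mathbf T^H$. The core is
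$$\hat{\mathbf S}=(\hat U_m\otimes\cdots\otimes\hat U_1)^H\,\mathbf T\,(\hat U_{m+1}\otimes\cdots\otimes\hat U_N).\tag{3.1}$$
Its squared error is at most the sum of the squares of all discarded singular values [17, Sect. 5.2]. That sum can be large when the optimal error is zero.

**Example 1.** Let $N=3$, $m=2$ and $\mathbf T=\operatorname{diag}(4,3,2,1)\otimes u$. Then $\operatorname{opt}_{(1,4,4)}(\mathcal T)=0$. A valid matrix of left singular vectors in mode 2 is $\hat U_2=\operatorname{diag}(1,-\mathbf i,-\mathbf j,-\mathbf k)$. With this choice, the nonzero mode-1 fibers become $4u,3\mathbf iu,2\mathbf ju,\mathbf ku$. They are orthogonal by Lemma 2, so truncation to ranks $(1,4,4)$ has error $\sqrt{14}$.

Thus the basis chosen in one mode can change the rank in the next mode by a factor of four.

### 3.2 Quasi-optimality with enlarged ranks

Put $r_k^+=r_k$ in the outer modes and $r_k^+=\min(4r_k,I_k)$ in the inner modes. Let $T^{\mathbb R}_{[k]}$ be the real matrix formed by placing the four components of $T^L_{[k]}$ side by side. The following method uses real inner factors, as in the model of [7, 12].

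**Algorithm 1 (Fully parallel truncation).** Compute the following independently, and then form the core (3.1).

1. $\hat U_m\leftarrow$ the leading $r_m$ left singular vectors of $T^L_{[m]}$.
2. $\hat U_{m+1}\leftarrow$ the leading $r_{m+1}$ right singular vectors of $T^R_{[m+1]}$.
3. For each inner mode, $\hat U_k\leftarrow$ the leading $r_k^+$ left singular vectors of $T^{\mathbb R}_{[k]}$.

**Theorem 1 (Upper bound).** Let $\hat{\mathcal T}$ be computed by Algorithm 1, or by truncated TS-QHOSVD with ranks $\mathbf r^+$. Its core size is at most $4^{N-2}|\mathbf r|$, and
$$\|\mathcal T-\hat{\mathcal T}\|_F\le\sqrt N\,\|\mathcal T-\mathcal X\|_F$$
for every decomposition $\mathcal X$ with ranks $\mathbf r$.

*Proof.* The matrices $X^L_{[m]}$ and $X^R_{[m+1]}$ have ranks at most $r_m$ and $r_{m+1}$. For an inner mode, write $U_k=\sum_\nu U_k^{(\nu)}\omega_\nu$ with real $U_k^{(\nu)}$. Real entries can be moved to the front of every product in (2.1). Hence the columns of $X^{\mathbb R}_{[k]}$ lie in the span of the $4r_k$ columns of these four matrices.

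For Algorithm 1, let $P_k$ be the projection in mode $k$ defined by $\hat U_k\hat U_k^H$. These are orthogonal projections of the real inner product space of tensors. They commute, since one acts from the left, one acts from the right, and the rest are real. Also $\hat{\mathcal T}=P_1\cdots P_N\mathcal T$. By the Eckart–Young theorem,
$$\|\mathcal T-\hat{\mathcal T}\|_F^2\le\sum_k\|\mathcal T-P_k\mathcal T\|_F^2\le N\|\mathcal T-\mathcal X\|_F^2 .$$

For TS-QHOSVD, the tensor processed in an inner mode $k$ is obtained from $\mathcal T$ by contractions acting in other modes. These commute with real matrices acting in mode $k$. Applying them to $\mathcal X$ therefore gives a tensor whose mode-$k$ unfoldings have rank at most $r_k^+$. It lies within $\|\mathcal T-\mathcal X\|_F$ of the processed tensor. So each inner mode, like each outer mode, discards energy at most $\|\mathcal T-\mathcal X\|_F^2$. The bound of [17] completes the proof. ∎

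## 4. Optimality of the Factor Four

### 4.1 The lower bound

**Theorem 2 (Compressible versus incompressible).** Fix $N\ge3$, $1\le m<N$ and $\varepsilon\in(0,1)$. There are a positive integer $c$ and a polynomial-time map that sends a Boolean formula $\varphi$ and a rational $\eta\in(0,1]$ to a tensor $\mathcal T$ with rational components and a rank vector $\mathbf r$. The dimensions and ranks do not depend on $\eta$, and
$$r_k=I_k\ \text{ in the outer modes},\qquad r_k\le(1+\varepsilon)I_k/4\ \text{ in the inner modes}.$$
Moreover:

1. If $\varphi$ is satisfiable, then $\mathcal T$ has an exact decomposition with ranks $\mathbf r$, and $\operatorname{opt}_{\mathbf r}(\mathcal T)\le D^c\eta^2$.
2. Suppose $\varphi$ is unsatisfiable. Let $\mathcal X$ be a decomposition with ranks $\mathbf r'$ and condition number $\kappa$, such that $\|\mathcal T-\mathcal X\|_F\le\eta/(D^c\kappa)$. Then $r_k'=I_k$ in the outer modes and $r_k'\ge(1-\varepsilon)I_k$ in every inner mode.

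Before proving this, we derive its consequences.

**Theorem 3 (Sharp threshold).** Fix $N\ge3$, $1\le m<N$, $\varepsilon\in(0,1)$ and a positive integer $a$. Put $C=2^{D^a}$.

1. Unless P = NP, no polynomial-time algorithm, given a rational tensor $\mathcal T$, ranks $\mathbf r$ and a rational tolerance $\zeta>0$, always returns a rational decomposition $\mathcal X$ with
$$\text{core size}\le(4^{N-2}-\varepsilon)|\mathbf r|,\qquad\kappa\le C,\qquad\|\mathcal T-\mathcal X\|_F\le C\,(\operatorname{opt}_{\mathbf r}(\mathcal T)+\zeta).$$
The same holds if the first requirement is replaced by $r_k'\le(4-\varepsilon)r_k$ in at least one inner mode, where $\mathbf r'$ denotes the output ranks.
2. The smallest core size of an exact decomposition of a nonzero rational tensor can be approximated within $4^{N-2}$ in polynomial time. Approximating it within $4^{N-2}-\varepsilon$ is NP-hard.

*Proof.* Apply Theorem 2 with a parameter $\varepsilon'$ so small that $4(1-\varepsilon')/(1+\varepsilon')$ exceeds $4-\varepsilon$, and its $(N-2)$-th power exceeds $4^{N-2}-\varepsilon$.

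For item 1, take $\eta=(2C^2D^{2c})^{-1}$ and $\zeta=D^c\eta^2$. Both have polynomially many bits. If $\varphi$ is satisfiable, the output has error at most $2CD^c\eta^2=\eta/(CD^c)$. If it is not, the output ranks violate the conclusion of Theorem 2(2), so the error is larger than this. Computing the squared error decides satisfiability.

For item 2, hardness follows by taking $\eta=1$. For the approximation, compute the ranks of the $N$ matrices in Algorithm 1. Keeping their full ranges gives an exact decomposition. By the first paragraph of the proof of Theorem 1, its core size is at most $4^{N-2}$ times the minimum. ∎

**Remark 1.** Item 1 compares the output only with orthonormal decompositions, yet allows the algorithm badly conditioned factors. In particular it covers rounded orthonormal factors. If $C$ is replaced by a polynomial in $D$, then $1/\eta$ is polynomial, and the hard tensors have entries with $O(\log D)$ bits.

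### 4.2 The construction

We need a quaternion form of the hardness of linear equations. It is proved in Appendix A by the methods of [1, 6, 9].

**Lemma 3.** For each $\delta\in(0,1)$ there are a constant $K_0\ge1$ and a polynomial-time map from formulas $\varphi$ to lists
$$(c_h,B_h)\in\mathbb H^{1\times4}\times\mathbb Z^{n\times4},\qquad h=1,\dots,M.$$
All components are integers bounded by a constant, each $B_h$ contains $I_4$ as a submatrix, and the following hold.

1. If $\varphi$ is satisfiable, some $\xi\in\mathbb H^{1\times n}$ with $\|\xi\|^2\le n$ satisfies $c_h=\xi B_h$ for at least $(1-\delta)M$ indices $h$.
2. Otherwise, for every $\xi\in\mathbb H^{1\times n}$, at least $(1-\delta)M$ indices $h$ have this property: every $z\in\mathbb H$ equals $(c_h-\xi B_h)a$ for some $a\in\mathbb R^4$ with $\|a\|\le K_0|z|$.

Take a rational $\delta\in(0,\varepsilon/6]$. By repeating the list, assume $n+1\le\delta M$, and put $M'=M+n+1$. Number the coordinates of $\mathbb H^{n+1}$ from $0$ to $n$, and define
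$$W_h=\begin{bmatrix}\eta c_h\\B_h\end{bmatrix}\quad(1\le h\le M),\qquad W_{M+1+i}=e_i\quad(0\le i\le n).$$
With $u_h=e_h\otimes u\in\mathbb H^{4M'}$, set
$$\Gamma=[\,W_1\otimes u_1,\ \dots,\ W_{M'}\otimes u_{M'}\,].\tag{4.1}$$
The blocks occupy disjoint sets of rows and $\sigma(W_h)\ge1$, so $\sigma(\Gamma)\ge1$. The last $n+1$ columns of $\Gamma$ are the unit vectors $g_i=e_i\otimes u_{M+1+i}$.

Let $p=m-1$ and $q=N-m-1$, with the convention $\Gamma^{\otimes0}=1$. Define
$$\mathbf T=(I\otimes\Gamma^{\otimes p})\,\Pi\,(I\otimes\Gamma^{\otimes q})^H.\tag{4.2}$$
The first identity matrix is indexed by the columns $\tau$ of $\Gamma^{\otimes q}$, and the second by the columns $\tau'$ of $\Gamma^{\otimes p}$. The permutation matrix $\Pi$ matches $(\tau,\tau')$ with $(\tau',\tau)$. Thus the entries of $\mathbf T$ are products of $N-2$ entries of $\Gamma$, the last $q$ conjugated, and every choice of entries occurs once.

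A row index of $\mathbf T$ has the form $(\tau,a_1,b_1,\dots,a_p,b_p)$, where $0\le a_l\le n$ and $1\le b_l\le4M'$. We group it into modes as follows:
$$\underbrace{(\tau,a_1)}_{\text{mode }m},\quad\underbrace{(b_1,a_2)}_{\text{mode }m-1},\quad\dots,\quad\underbrace{(b_{p-1},a_p)}_{\text{mode }2},\quad\underbrace{b_p}_{\text{mode }1}.\tag{4.3}$$
If $p=0$, mode $m$ consists of $\tau$ alone. The column index is grouped into modes $m+1,\dots,N$ in the same way. Each copy of $\Gamma$ then straddles two consecutive modes, so that compressing the second requires a suitable basis in the first.

### 4.3 Proof of Theorem 2

Put $M_0=\lceil(1-\delta)M\rceil$ and $f=M_0+4(M'-M_0)$. Since $M'-M_0\le2\delta M$, we have $f\le(1+6\delta)M'$. Define $r_k=I_k$ in the outer modes and $r_k=I_kf/(4M')$ in the inner modes. These are integers obeying the stated bounds.

*Satisfiable case.* Choose $\xi$ and a set $G$ of $M_0$ indices with $c_h=\xi B_h$. Let $F\in\mathbb H^{4M'\times f}$ have the columns $u_h$ for $h\in G$, and $\omega_0u_h,\dots,\omega_3u_h$ for $h\notin G$. These columns are orthonormal by Lemma 2.

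Suppose $Q$ is invertible and $Q^{-1}W_h$ is real for all $h\in G$. For a column $w$ of any $W_h$, write $Q^{-1}w=\sum_\nu v_\nu\omega_\nu$ with real vectors $v_\nu$. Then
$$w\otimes u_h=(Q\otimes I)\sum_\nu v_\nu\otimes(\omega_\nu u_h),$$
and only $\nu=0$ occurs when $h\in G$. Hence $\Gamma=(Q\otimes F)Y$ for a real matrix $Y$. For $p\ge1$, Lemma 1(1) gives
$$I\otimes\Gamma^{\otimes p}=\big[(I\otimes Q)\otimes(F\otimes Q)^{\otimes(p-1)}\otimes F\big]\,(I\otimes Y^{\otimes p}),\tag{4.4}$$
and likewise for $q$. The factors in brackets match the grouping (4.3). So $\mathcal T$ has a decomposition with ranks $\mathbf r$, which is orthonormal if $Q$ is unitary.

The matrix $Q=\begin{bmatrix}1&\eta\xi\\0&I\end{bmatrix}$ satisfies $Q^{-1}W_h=\begin{bmatrix}0\\B_h\end{bmatrix}$ for $h\in G$. This gives the exact decomposition.

For the orthonormal one, let $K=\begin{bmatrix}0&\xi\\-\xi^H&0\end{bmatrix}$. It is skew-Hermitian, so $e^{\eta K}$ is unitary and $\|e^{\eta K}-I-\eta K\|\le\eta^2n/2$. For $h\in G$, replace
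$$W_h=(I+\eta K)\begin{bmatrix}0\\B_h\end{bmatrix}\qquad\text{by}\qquad\tilde W_h=e^{\eta K}\begin{bmatrix}0\\B_h\end{bmatrix}.$$
Let $\tilde\Gamma$ and $\tilde{\mathcal T}$ be the resulting matrix and tensor. The preceding argument with $Q=e^{\eta K}$ shows that $\tilde{\mathcal T}$ has an orthonormal decomposition with ranks $\mathbf r$.

We have $\|\tilde\Gamma\|_F\le\|\Gamma\|_F$ and $\|\Gamma-\tilde\Gamma\|_F\le\eta^2n\|\Gamma\|_F$. Replacing the $N-2$ copies of $\Gamma$ one at a time yields
$$\operatorname{opt}_{\mathbf r}(\mathcal T)\le\|\mathcal T-\tilde{\mathcal T}\|_F\le(N-2)\,n\,\|\Gamma\|_F^{N-2}\,\eta^2 .$$
The matrix $\Gamma$ has at most $D$ entries, all bounded by a constant. So the right side is at most $D^c\eta^2$ for a sufficiently large constant $c$.

*Unsatisfiable case.* Enlarge $c$ so that $D^c\ge4K_0D$. Then
$$\theta:=\|\mathcal T-\mathcal X\|_F\le\frac{\eta}{4K_0\kappa D}.\tag{4.5}$$
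Rescale the factors of $\mathcal X$ by positive numbers so that $\sigma(U_k)=1$. Every Kronecker product $A$ of distinct factors then satisfies $\|A\|\le\kappa$ and $\|A^+\|\le1$. Since (4.2) has the same form after conjugate transposition, it suffices to treat modes $1,\dots,m$.

The matrix $\Pi(I\otimes\Gamma^{\otimes q})^H$ has a right inverse of norm at most one. Multiplying $\mathbf T-\mathbf X$ by it gives, for every vector $z$,
$$\operatorname{dist}\big((I\otimes\Gamma^{\otimes p})z,\ \operatorname{ran}(U_m\otimes\cdots\otimes U_1)\big)\le\theta\|z\|.\tag{4.6}$$

*The outer mode.* Apply (4.6) to the columns $e_\tau\otimes g_i\otimes g_0\otimes\cdots\otimes g_0$, or to $e_\tau$ if $p=0$. By Lemma 1(3), every standard basis vector of $\mathbb H^{I_m}$ lies within $\theta<D^{-1/2}$ of $\operatorname{ran}U_m$. Lemma 1(4) gives $r_m'=I_m$.

*The inner modes.* Fix $k=m-l$ with $1\le l\le p$, and fix one index $\tau$. Put
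$$A=U_m\otimes\cdots\otimes U_{k+1},\qquad v=e_\tau\otimes g_0^{\otimes(l-1)}.$$
Let $y$ range over $e_0,\dots,e_n$ if $l<p$, and let $y=1$ if $l=p$.

For a real vector $a$, the vector $v\otimes(W_ha\otimes u_h)\otimes g_i\otimes g_0\otimes\cdots\otimes g_0$ is a combination of columns of $I\otimes\Gamma^{\otimes p}$ with coefficient vector $a$. The trailing factors are absent when $l=p$. By (4.6) and Lemma 1(3),
$$\operatorname{dist}\big((v\otimes W_ha)\otimes(u_h\otimes y),\ \operatorname{ran}(A\otimes U_k)\big)\le\theta\|a\|.\tag{4.7}$$

We first extract a candidate solution $\xi$ from $A$. Take the block $W_h=e_0$ in (4.7) and apply Lemma 1(3) again. The unit vector $v\otimes e_0$ lies within $1/2$ of $\operatorname{ran}A$, so $\|A^+(v\otimes e_0)\|\ge1/(2\kappa)$. As $A^+$ has at most $D$ rows, one of its rows $\ell$ satisfies
$$|x_0|\ge\frac1{2\kappa\sqrt D},\qquad\text{where }x_i=\ell(v\otimes e_i).\tag{4.8}$$
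Put $\xi=-(\eta x_0)^{-1}(x_1,\dots,x_n)$. For $h\le M$ we then have
$$\ell(v\otimes W_ha)=\eta x_0\,(c_h-\xi B_h)\,a .$$

Now apply $\ell\otimes I$ to (4.7). This map has norm at most one. It sends $\operatorname{ran}(A\otimes U_k)$ into $\operatorname{ran}U_k$, because $(\ell\otimes I)(A\otimes U_k)=(\ell A)\otimes U_k$ and $\ell A$ is a row of the identity matrix. Therefore
$$\operatorname{dist}\big([\eta x_0(c_h-\xi B_h)a]\,u_h\otimes y,\ \operatorname{ran}U_k\big)\le\theta\|a\|.$$

Let $h$ be one of the at least $(1-\delta)M$ indices that Lemma 3(2) provides for this $\xi$. For each $\nu$, the scalar in brackets equals $\omega_\nu$ for some real $a$ with $\|a\|\le K_0/(\eta|x_0|)$. By (4.5) and (4.8),
$$\operatorname{dist}\big((\omega_\nu u_h)\otimes y,\ \operatorname{ran}U_k\big)\le\frac{2K_0\kappa\sqrt D\,\theta}{\eta}\le\frac1{2\sqrt D}.$$
As $h$, $\nu$ and $y$ vary, these vectors are orthonormal by Lemma 2. Their number is at most $D$ and at least $(1-\delta)(M/M')I_k\ge(1-2\delta)I_k$. Lemma 1(4) gives $r_k'\ge(1-\varepsilon)I_k$. ∎

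## 5. Exact Recovery at the True Ranks

### 5.1 The worst case

The exact decomposition in Theorem 2 need not be orthonormal. The exact orthonormal problem is also hard.

**Proposition 1.** For fixed $N\ge3$ and $1\le m<N$, deciding whether $\operatorname{opt}_{\mathbf r}(\mathcal T)=0$ is NP-hard.

*Proof.* By conjugate transposition we may assume $m\ge2$. Give size one to all modes other than $m-1$, $m$ and $m+1$. Their factors can be absorbed into the core. Let $\mathbf T$ have columns $w_h\otimes u_h$, and take full ranks in the outer modes. If $U_m=Q$ is unitary, Lemma 2 shows that the least possible rank in mode $m-1$ is $\sum_hd(Q^Hw_h)$. Here $d(w)$ is the dimension of the real span of the entries of $w$.

Given a graph $(V,E)$, let the $w_h$ consist of $|E|+1$ copies of $e_s$ for each vertex $s$, and one vector $e_s+e_t\mathbf i$ for each edge $st$. We claim that
$$\min_Q\sum_hd(Q^Hw_h)=(|E|+1)|V|+2|E|-\operatorname{maxcut}(V,E).$$
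A diagonal $Q^H$, with entries $1$ and $\mathbf i$ on the two sides of a maximum cut, attains this value.

Conversely, if some $d(Q^He_s)\ge2$, the sum exceeds $(|E|+1)|V|+2|E|$. Otherwise $Q^He_s=o_sz_s$, with linearly independent real vectors $o_s$ and nonzero quaternions $z_s$. The edge $st$ then contributes $1$ if $\mathbb Rz_s=\mathbb Rz_t\mathbf i$, and $2$ if not. Right multiplication by $\mathbf i$ is an involution without fixed points on the real lines of $\mathbb H$. So the edges contributing $1$ form a bipartite graph. This proves the claim, and Max-Cut is NP-hard [8]. ∎

### 5.2 The generic case

For typical tensors in the format, a linear system determines the basis that was missed in Example 1. The system is a variant of the adjoint algebra of a bilinear map [3]. Let $L_\tau$ be the matrix slices of a tensor $\mathcal L$, with rows in mode $k$ and columns in mode $k-1$. Define the real vector space
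$$\mathfrak A_k(\mathcal L)=\{J:\ \text{there is a real matrix }Z\text{ with }JL_\tau=L_\tau Z\text{ for all }\tau\}.$$

**Algorithm 2 (Corrected TS-QHOSVD).** Run truncated TS-QHOSVD with all ranks equal to $r$. For $k=m,\dots,2$, insert the following steps before updating $\mathcal L$, and do the same on the other side.

1. Compute $\mathfrak A_k(\hat U_k^H\times_k^L\mathcal L)$.
2. Choose in it skew-Hermitian $J_1,J_2$ of Frobenius norm $\sqrt r$ with $\operatorname{Re}\operatorname{tr}(J_1^HJ_2)=0$.
3. Let the columns of $Q$ be a basis of the real space $\{x:J_1x=x\mathbf i,\ J_2x=x\mathbf j\}$, orthonormal for $\operatorname{Re}(x^Hy)$. Replace $\hat U_k$ by $\hat U_kQ$.

**Theorem 4 (Generic recovery).** Let all ranks equal $r\ge2$, with $I_k\ge r$ in the outer modes and $I_k\ge4r$ in the inner modes. For almost every choice of orthonormal factors and core in (2.1), Algorithm 2 in exact arithmetic returns an exact orthonormal decomposition of the resulting tensor with the same ranks.

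*Proof.* By symmetry we treat the left side. Let $\mathcal T^{(k)}$ be obtained from the decomposition by replacing $U_m,\dots,U_k$ with $I_r$. We first show that the following hold almost everywhere:

- (a) The left mode-$k$ unfolding of $\mathcal T^{(k)}$ has rank $r$.
- (b) For $k\ge2$, $U_{k-1}=E(I_r\otimes u)$ with $E$ real and of column rank $4r$.
- (c) For $k\ge2$, $\mathfrak A_k(\mathcal T^{(k)})=\{zI:z\in\mathbb H\}$.

The parameters form a connected real analytic manifold. A matrix depending polynomially on them therefore has its maximal rank almost everywhere. For (a), take factors consisting of identity columns and a diagonal core. For (b), the columns of $E$ are twice the real components of the columns of $U_{k-1}$, and $I_r\otimes u$ padded with zeros is an example.

For (c), assume (b). The injective real matrix $E$ can be cancelled from the equations defining $\mathfrak A_k$. Identify $\mathbb R^{4r}$ with $\mathbb H^r$, and let $Y_\tau$ be the $r\times r$ slices of $\mathcal T^{(k-1)}$. The equations become $J\phi_\tau=\phi_\tau Z$, where $Z$ is real-linear and
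$$\phi_\tau(y)_a=\sum_by_b\,Y_\tau(a,b).$$
Every pair $J=Z=zI$ is a solution. It suffices to give one example with no others.

Take the remaining factors to be identity columns. Choose a core having the slices $I$ and $\Delta+\Omega\mathbf i$, where $\Delta=\operatorname{diag}(1,\dots,r)$ and $\Omega$ is the all-ones matrix. The first slice forces $Z=J$. The second gives
$$(J\Delta-\Delta J)y+(J\Omega-\Omega J)y\,\mathbf i=0\qquad\text{for all }y.$$
Replacing $y$ by $y\mathbf j$ and cancelling $\mathbf j$ reverses the sign of the second term. Both commutators therefore vanish, so $J=zI$. This proves (c).

We now claim that step $k$ starts with $\mathcal L=(\alpha U_k)\times_k^L\mathcal T^{(k)}$ for a unit quaternion $\alpha$, up to real orthogonal matrices in the modes already treated. Such matrices affect neither the range of the unfolding nor $\mathfrak A_k$. The claim holds for $k=m$.

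By (a), the SVD returns $\hat U_k=\alpha U_kP^H$ with $P$ unitary, and nothing is discarded. If $k\ge2$, then by (c) the algorithm finds the space $\{PzP^H:z\in\mathbb H\}$. Every orthonormal pair of pure quaternions has the form $(\beta\mathbf i\bar\beta,\beta\mathbf j\bar\beta)$ with $|\beta|=1$. Hence the real space in step 3 is $P\beta\,\mathbb R^r$, and $Q=P\beta O$ with $O$ real orthogonal.

The corrected factor is $\alpha U_k\beta O$, so the claim holds for $k-1$ with $\alpha$ replaced by $\bar\beta$. No step on either side discards anything, and the core (3.1) reproduces $\mathcal T$. ∎

## 6. Conclusions

In the two-sided quaternion Tucker format, quasi-optimality costs a factor of four in each inner rank. This enlargement suffices for TS-QHOSVD and for a method using $N$ independent SVDs. Unless P = NP, no smaller constant suffices for any polynomial-time method whose factors have full column rank and at most exponential condition number. Real inner factors therefore already give the best worst-case guarantee on core size.

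The lower bound concerns small relative errors and does not cover rank-deficient factors. Theorem 4 concerns exact data. Lower bounds at constant relative error, and a noise analysis of Algorithm 2, remain open.

## Appendix A. Proof of Lemma 3

We use the hardness of Label Cover [2, 15] in the following form. For every $\beta>0$ there are an alphabet $\Sigma$ and a polynomial-time map from formulas to bipartite multigraphs, with a function $\pi:\Sigma\to\Sigma$ on each edge $vw$. A labeling of the vertices satisfies that edge if $\pi$ sends the label of $v$ to the label of $w$. For a satisfiable formula, some labeling satisfies every edge. Otherwise every labeling satisfies at most a fraction $\beta$ of the edges.

Put $\alpha=\delta/32$, $J=\lceil(4/\alpha)\ln(1/\alpha)\rceil$ and $\beta=1/(2J^2)$. Let $s=|\Sigma|$ and $\rho=1/(3s^2)$.

*Real equations.* Introduce a variable $x_{v,a}$ for each vertex and label. For each edge $vw$, list $J$ copies of each of the equations
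$$\sum_bx_{w,b}=1,\qquad\sum_{a\in\pi^{-1}(b)}x_{v,a}=x_{w,b}\quad(b\in\Sigma),\tag{A1}$$
and one copy of $x_{v,a}=0$ and of $x_{w,a}=0$ for each $a\in\Sigma$. This gives $\Lambda=J(s+1)+2s$ equations per edge. Put $\gamma=2/\Lambda$, so that $\gamma\le1/J\le\alpha$. If $\varphi$ is satisfiable, the indicator vector $x^*$ of a satisfying labeling violates a fraction $\gamma$ of the equations.

Suppose $\varphi$ is unsatisfiable, and let $x$ be any real vector. Say that an equation *fails* if its residual has modulus at least $\rho$. Put $L_v=\{a:|x_{v,a}|\ge\rho\}$.

Consider an edge with fewer than $J$ failures. None of its equations (A1) fails, and $|L_v|,|L_w|<J$. So some $b$ has $x_{w,b}>(1-\rho)/s\ge\rho$, and
$$\sum_{a\in\pi^{-1}(b)}x_{v,a}>\frac{1-\rho}s-\rho\ge s\rho .$$
Thus $b\in L_w$, and some $a\in L_v$ has $\pi(a)=b$. Labels drawn uniformly from the nonempty lists satisfy this edge with probability at least $J^{-2}$. Such edges therefore form at most a fraction $\beta J^2=1/2$ of all edges. Consequently, every real $x$ fails at least a fraction $J/(2\Lambda)=J\gamma/4$ of the equations.

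*Quaternion blocks.* Let $t=\lceil\alpha/\gamma\rceil$, so that $\alpha\le t\gamma\le2\alpha$. For $0\le\nu\le3$ and $1\le l\le t$, choose independently a uniform equation $b_{\nu l}\cdot x=c_{\nu l}$ from the list and a uniform multiplier $\mu_{\nu l}\in\{1,\dots,\lceil1/\alpha\rceil\}$. Form
$$c=\sum_{\nu,l}\mu_{\nu l}c_{\nu l}\,\omega_\nu,\qquad b=\Big(\sum_l\mu_{0l}b_{0l},\ \dots,\ \sum_l\mu_{3l}b_{3l}\Big).$$
Four independent samples give the entries of $c_h$ and the columns of an integer matrix. Append $I_4$ below that matrix to obtain $B_h$. Let $h$ enumerate all outcomes. Their number is polynomial and their components are bounded, since $t$ and $\alpha$ are constants.

If $\varphi$ is satisfiable, take $\xi=(x^*\omega_0,\dots,x^*\omega_3,0,0,0,0)$. Then $c_h=\xi B_h$ whenever $x^*$ satisfies all $16t$ sampled equations. This has probability at least $1-16t\gamma\ge1-\delta$.

If $\varphi$ is unsatisfiable, fix $\xi$ and let $z_1,\dots,z_4$ be the entries of $c_h-\xi B_h$. They are independent random quaternions. For a real-linear functional $\lambda$ of norm one on $\mathbb H$,
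$$\lambda(z_j)=\text{constant}+\sum_{\nu,l}\mu_{\nu l}\big(\lambda(\omega_\nu)c_{\nu l}-y_\nu\cdot b_{\nu l}\big),$$
where the real vectors $y_\nu$ depend only on $\lambda$ and $\xi$.

Choose $\nu$ with $|\lambda(\omega_\nu)|\ge1/2$. Except with probability $e^{-J\gamma t/4}\le\alpha$, the vector $y_\nu/\lambda(\omega_\nu)$ fails one of the $t$ equations sampled for this $\nu$. The corresponding bracket then has modulus at least $\rho/2$. With all other choices fixed, at most one value of its multiplier gives $|\lambda(z_j)|<\rho/4$. Hence
$$\Pr\big[\,|\lambda(z_j)|<\rho/4\,\big]\le2\alpha .$$

Apply this conditionally on the other three entries, with $\lambda$ chosen to vanish on them. With probability at least $1-8\alpha\ge1-\delta$, each $z_j$ is at distance at least $\rho/4$ from the real span of the other three. In that event the $z_j$ form a real basis of $\mathbb H$, and every coordinate of a quaternion $z$ in this basis has modulus at most $4|z|/\rho$. The lemma follows with $K_0=8/\rho$. ∎
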